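\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,enumitem,graphicx,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hM}{\widehat{\mathcal{M}}}
\newcommand{\hN}{\widehat{\mathcal{N}}}
\newcommand{\hL}{\widehat{\mathcal{L}}}
\newcommand{\hy}{\widehat{y}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\title{Flow Matching on Manifolds under Unknown Signal-Dependent Noise}
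\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High-dimensional data lie near a manifold rather than on it, and the noise in pixels, counts and binary responses changes with the signal. We study the learning of an $\alpha$-H\"older density on an unknown $\beta$-smooth $d$-dimensional manifold in $\R^D$ from $n$ corrupted samples. Given the signal, the noise coordinates are independent, centered and of size $\sigma$. Their laws are unknown and may depend on the signal in any way. We show that if no single coordinate carries much of the signal, such noise can be exchanged for Gaussian noise. A randomized map, learned from the corrupted data alone, turns an observation of a point $y$ into a draw whose law is close to $\mathtt N(y,\tau^2I)$, with $\tau$ known. Flow matching on these draws recovers the clean distribution in $\W_2$ at the rate
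\[
n^{-\frac{\alpha+1}{2\alpha+d}}+n^{-\frac12}+\sigma^{\alpha+1}+\big(D\sigma^2/n\big)^{\frac{\beta}{2\beta+d}}
\]
up to logarithms, with constants that do not depend on $D$. This rate is minimax optimal up to logarithms, jointly in $n$, $D$ and $\sigma$, even when the noise is known to be Gaussian. Neither the independence of the coordinates nor the spreading of the signal can be dropped.
\end{abstract}

\section{Introduction}

Flow matching \citep{lipman,liu,albergo} fits a velocity field along an interpolation between Gaussian noise and data, and it generates samples by integrating that field. \citet{kumar} study it for a target supported exactly on a $d$-dimensional manifold in $\R^D$. Under a one-sided Lipschitz hypothesis on the velocity, they derive the intrinsic rate $n^{-(\alpha+1)/(2\alpha+d)}$ up to logarithms. The first question they leave open is what happens when the observations are only near the manifold.

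Two features of real measurements make this question hard. First, the noise is present in every coordinate. Noise of size $\sigma$ per coordinate moves a point by about $\sigma\sqrt D$, which can exceed the diameter of the manifold. Second, the noise depends on the signal. The variance of a photon count grows with the intensity, and the exact dependence varies from sensor to sensor. The observed law is then not a convolution, so there is no characteristic function to divide by.

To formalize this setting, let $Y\sim\pi$ lie on a manifold $\cM\subset\R^D$. We observe independent copies of
\begin{equation}\label{eq:model}
X=Y+\eps,\qquad \bE[\eps\mid Y]=0,\qquad \eps_1,\dots,\eps_D\text{ independent given }Y.
\end{equation}
Apart from a tail bound, the conditional law of each $\eps_i$ is arbitrary. It need not be continuous in $Y$. No clean or repeated measurements are available, and the goal is to generate samples from $\pi$.

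Flow matching adds Gaussian noise to its training data in any case. We tilt this added noise, using the observation itself, so that the original and the added noise together are Gaussian to high accuracy. The tilt is affine in each of about $\log n$ disjoint groups of coordinates. Its expectation therefore does not depend on the law of $\eps$, and that law is never estimated.

\subsection{List of contributions}
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item We construct a single randomized map that converts every noise mechanism of the form \eqref{eq:model} into Gaussian noise of known variance. Its error is that of estimating the manifold (Theorem~\ref{thm:gauss}).
\item We determine the minimax $\W_2$ risk for the clean law up to logarithms, jointly in $n$, $D$ and $\sigma$. It is attained by minimizing a flow matching loss with linear interpolation (Theorems~\ref{thm:main} and~\ref{thm:lower}). Unknown signal-dependent noise is thus no more costly than known Gaussian noise.
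\item We show that both structural hypotheses are needed. Without either one, the risk is at least of order $\sigma^{2(\alpha+1)/(\alpha+2)}$ for every sample size (Proposition~\ref{prop:necessary}).
\end{itemize}

\subsection{Other relevant literature}

The noiseless minimax theory is due to \citet{divol} and \citet{tangyang}. \citet{divol} also allows bounded noise normal to the manifold, at an additive cost of the order of its Euclidean amplitude. Under Gaussian noise, \citet{genovese} prove logarithmic rates for the manifold at a fixed noise level, and \citet{fefferman} fit a $C^2$ manifold to accuracy $O(\sigma^2)$. \citet{hao} analyze flow matching for a latent model with fixed Gaussian noise, where the target is the noisy law. \citet{daras} train diffusion models from data with known Gaussian noise. \citet{capitao} allow unknown noise made of two independent blocks and obtain logarithmic rates. Their noise has a fixed size and is independent of the signal. \citet{farahi} treat unknown measurement error with the help of paired clean and noisy examples.

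Model \eqref{eq:model} is the one used in self-supervised denoising \citep{batson}. Conditionally independent measurements are also a classical source of identifiability \citep{hu}. We are not aware of earlier minimax rates for the clean law on a manifold in this model.

Several of our devices have antecedents. Evaluating Taylor terms at independent measurements is a standard method of bias reduction \citep{nemirovski}. Instruments for polynomial regression with errors in the variables go back to \citet{hausman}. \citet{lou} use signed kernels and rejection sampling to pass between known noise families. Here the noise family is unknown, and the independent measurements are different, unknown, nonlinear functions of the latent point.

\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $A^+$ for the pseudoinverse. The density of $\mathtt N(0,s^2I)$ is $\gamma_s$. The Hausdorff distance is $d_H$, and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. A function is $C^\beta$ if its derivatives up to order $\lceil\beta\rceil-1$ are bounded and those of top order are H\"older with exponent $\beta-\lceil\beta\rceil+1$, all in Euclidean operator norms. A function of several vectors is \emph{multi-affine} if it is affine in each of them separately. We set $\ell=\log n$. The constants $c,C,c_0,C_0,p,n_0$, and those hidden in $\lesssim$ and $\asymp$, depend only on the parameters $d,\alpha,\beta,L$ of Section~\ref{sec:results}. In particular they do not depend on $D$. Throughout, $n\ge n_0$ and $0<\sigma\le1$.

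\section{Flow matching from corrupted samples}\label{sec:method}

\paragraph{Linear interpolation.}
For a law $Q$, let $X_1\sim Q$ be independent of a standard Gaussian $X_0$, and set
\[
v_Q(x,t)=\bE\big[X_1-X_0\mid tX_1+(1-t)X_0=x\big].
\]
If $Q$ has compact support, then $v_Q$ is smooth with linear growth for $t<1$. The solution of $\dot x=v_Q(x,t)$ started at $X_0$ has the law of $tX_1+(1-t)X_0$ at time $t$. Its expected length is at most $\bE|X_1-X_0|$, so it converges almost surely as $t\to1$, and its limit has law $Q$.

\subsection{Estimation and sampling}

We use three independent samples $\cD_1,\cD_2,\cD_3$, each of size $n$. Put $k=\lceil\beta\rceil-1$ and
\begin{equation}\label{eq:tuning}
\begin{gathered}
h=\ell^2\max\Big\{\sigma,\ n^{-1/d},\ (D\sigma^2/n)^{\frac1{2\beta+d}}\Big\},\qquad \delta=h^\beta,\qquad \rho=\ell^2\sigma+\delta,\\
\tau=\max\big\{\ell^3\rho,\ n^{-\frac1{2\alpha+d}}\big\},\qquad s_0=\ell\tau .
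\end{gathered}
\end{equation}
All selections below are made measurably. If $h>\ell^{-5}$, or if a selection is impossible, we return the point mass at the origin.

\paragraph{Step 1: encoders.}
Assign the coordinates independently and uniformly to blocks $0,\dots,k+1$. For each block $b$, let $E_b$ be the $p\times D$ matrix whose rows are the top $p$ right singular vectors of the data matrix of $\cD_1$ restricted to that block. Write $E=(E_0,\dots,E_{k+1})$.

\paragraph{Step 2: manifold.}
For $i\in\{0,k+1\}$, let $\mathcal T_i$ be the set of functions
\[
\psi(x)=\langle a,x\rangle+A(E_1x,\dots,E_kx),
\]
where $|a|\le1$, $a$ vanishes on block $i$, and $A$ is multi-affine with coefficients in $[-1,1]$. For $o$ in a fixed minimal $h/4$-net of $B(0,L)\subset\R^p$ and a monomial $\phi$ of degree at most $k$, define
\[
S_{i,o,\phi}(\psi)=\frac1{nh^d}\sum_{X\in\cD_2}\one\{|E_iX-o|\le h\}\,\phi\Big(\frac{E_iX-o}h\Big)\,\psi(X).
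\]
A manifold $\cM'$ satisfying Assumptions~\ref{as:manifold} and~\ref{as:spread} below is \emph{consistent} if:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $|E_b(y-y')|\ge c_0|y-y'|$ for all $b$ and all $y,y'\in\cM'$;
\item $d_H(E\cM',E\cD_2)\le h$;
\item $|S_{i,o,\phi}(\psi)|\le C_0\big(\delta+\sup\{|\psi(y)|:y\in\cM',\ |E_iy-o|\le2h\}\big)$ for all $i,o,\phi$ and $\psi\in\mathcal T_i$.
\end{enumerate}
Here $\sup\emptyset=0$. Let $\hM$ be any consistent manifold.

\paragraph{Step 3: Gaussianization.}
Given a new observation $X$, let $\hy$ minimize $|E_0(X-y')|$ over $y'\in\hM$. Let
\[
\Psi(u)=\hy+\sum_{1\le|a|\le k}\Psi_au^a
\]
be the Taylor polynomial of the chart of $\hM$ at $\hy$, and let $T=D\Psi(0)$. Split block $1$ into $m=\lceil\ell\rceil$ groups, and choose $d\times D$ matrices $W_1,\dots,W_m$ such that $W_b$ reads only group $b$ and
\begin{equation}\label{eq:W}
W_bT=I_d,\qquad \|W_b\|\lesssim\sqrt\ell .
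\end{equation}
These choices depend on $X$ only through $\hy$. Put $z_b(x)=W_b(x-\hy)$ and $R=\tau/\ell$.

The likelihood ratio of $\mathtt N(\Psi(u),\tau^2I)$ to $\mathtt N(\hy,\tau^2I)$ at the point $\hy+\tau\xi$ is
\[
\Lambda_\xi(u)=\exp\Big(\frac{\langle\xi,\Psi(u)-\hy\rangle}{\tau}-\frac{|\Psi(u)-\hy|^2}{2\tau^2}\Big).
\]
Let $A_\xi$ be the multi-affine function that Lemma~\ref{lem:lift} associates with $F=\Lambda_\xi$, the maps $z_b\circ\Psi$, and the radius $R$. With $\Xi=\{\xi:|\langle\xi,\Psi_a\rangle|\le\ell|\Psi_a|\text{ for all }a\}$, define
\begin{equation}\label{eq:omega}
\omega(\xi)=\big(A_\xi(z_1(X),\dots,z_m(X))-1\big)\,\one\{\xi\in\Xi\}\,\one\Big\{\max_b|z_b(X)|\le R/\ell\Big\}.
\end{equation}
We will see that $|\omega|\le1/2$. Draw $\xi\sim\mathtt N(0,I_D)$. Keep it with probability $1/2+\omega(\xi)$, and otherwise replace it by a fresh standard Gaussian vector. The output is $\widetilde X=\hy+\tau\xi$.

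\paragraph{Step 4: flow matching.}
Let $\hN=E_0\hM\subset\R^p$. Apply Step 3 to each point of $\cD_3$, and let $Z_j$ be a nearest point to $E_0\widetilde X_j$ in the closed $s_0$-neighborhood of $\hN$. Let $\cF$ be the set of laws on $\hN$ whose density is at least $1/C_0$ and has $C^\alpha$ norm at most $C_0$. Define
\begin{equation}\label{eq:loss}
\hL(v)=\frac1n\sum_{j=1}^n\int_0^{1/(1+s_0)}t(1-t)\,\bE_{X_0}\big|v(tZ_j+(1-t)X_0,t)-(Z_j-X_0)\big|^2dt,
\end{equation}
and let $\widehat\lambda$ minimize $\lambda\mapsto\hL(v_{\lambda*\gamma_\tau})$ over $\cF$ to within $1/n$. To generate a sample, integrate $\dot x=v_{\widehat\lambda}(x,t)$ from a standard Gaussian up to $t=1$, and decode the endpoint with $(E_0|_{\hM})^{-1}$. We write $\widehat\pi$ for the law of the result.

\section{Theoretical results}\label{sec:results}

Fix $d\ge1$, $\beta\ge2$, $0<\alpha\le\beta-1$ and $L\ge1$.

\begin{assumption}[Smooth manifold]\label{as:manifold}
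The set $\cM\subset B(0,L)$ is a compact connected $d$-dimensional manifold without boundary, with reach at least $1/L$. At each $y\in\cM$, the inverse of the tangent projection is a chart $\Psi_y:\{u\in\R^d:|u|\le1/(4L)\}\to\cM$ with $C^\beta$ norm at most $L$.
\end{assumption}

\begin{assumption}[Smooth density]\label{as:density}
The law $\pi$ has a density $f\ge1/L$ with respect to volume on $\cM$, and $\|f\circ\Psi_y\|_{C^\alpha}\le L$ for every $y$.
\end{assumption}

\begin{assumption}[Incoherence]\label{as:spread}
For all $y,y'\in\cM$, we have $\|y-y'\|_\infty\le\ell^{-2}|y-y'|$.
\end{assumption}

\begin{assumption}[Noise]\label{as:noise}
For every $y\in\cM$, conditionally on $Y=y$, the variables $\eps_1,\dots,\eps_D$ are independent and centered, and $\bE\exp(|\eps_i|/\sigma)\le2$.
\end{assumption}

The first two assumptions are those of \citet{kumar}, with connectedness added. The third says that two clean signals never differ mainly in one coordinate. We make no assumption on the velocity field.

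The first result shows that Step 2 finds the manifold. When $\sigma$ is the dominant term in \eqref{eq:tuning}, its accuracy is $\sigma^\beta$ up to logarithms.

\begin{proposition}[Manifold estimation]\label{prop:manifold}
Suppose that Assumptions~\ref{as:manifold}--\ref{as:noise} hold and $h\le\ell^{-5}$. There is an event $\Omega$, determined by the blocks, $\cD_1$ and $\cD_2$, with $\bP(\Omega)\ge1-C/n$, on which $\cM$ is consistent and
\[
\sup_{y\in\cM}\dist(y,\hM)\le C\delta .
\]
\end{proposition}

\begin{theorem}[Gaussianization]\label{thm:gauss}
In the setting of Proposition~\ref{prop:manifold}, fix an outcome in $\Omega$ and run Step 3 with any $\tau\in[\ell^3\rho,1]$. Let $Q_y$ be the law of $\widetilde X$ given $Y=y$. Then, for every $y\in\cM$,
\[
\KL\big(Q_y\,\|\,\mathtt N(y,\tau^2I_D)\big)\le\frac{C\ell^3\delta^2}{\tau^2},
\qquad
\W_2\big(Q_y,\mathtt N(y,\tau^2I_D)\big)\le C\ell^{3/2}\delta .
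\]
\end{theorem}

The proofs are in Appendices~\ref{app:manifold} and~\ref{app:gauss}. Since $tY+(1-t)X_0=t(Y+\tau X_0)$ when $t=1/(1+\tau)$, Theorem~\ref{thm:gauss} simulates the clean flow matching interpolant from a corrupted observation. Earlier times are reached by adding more Gaussian noise. The statement holds for each $y$, so other methods designed for Gaussian corruption can use its output as well.

Define
\[
\mathsf r_n=n^{-\frac{\alpha+1}{2\alpha+d}}+n^{-\frac12}+\sigma^{\alpha+1}+\Big(\frac{D\sigma^2}n\Big)^{\frac\beta{2\beta+d}} .
\]

\begin{theorem}[Main result]\label{thm:main}
Under Assumptions~\ref{as:manifold}--\ref{as:noise},
\[
\bE\,\W_2(\widehat\pi,\pi)\le C(\log n)^{C}\,\min\{\mathsf r_n,1\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. The excess loss in \eqref{eq:loss} is comparable to a weighted sum of relative entropies over dyadic noise scales. This sum controls $\W_2$ between two smooth densities on $\hN$, up to an error of order $s_0^{\alpha+1}$. Stopping the training at noise level $s_0$ therefore costs $s_0^{\alpha+1}$ and not $s_0$.

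\begin{theorem}[Lower bound]\label{thm:lower}
Let $L$ be large enough in terms of $d,\alpha,\beta$, and let $D\ge C\ell^4$. Suppose it is known that $\eps\sim\mathtt N(0,\sigma^2I_D/4)$, independently of $Y$. Then every estimator $\widetilde\pi$ based on $3n$ observations satisfies
\[
\sup_\pi\bE\,\W_2(\widetilde\pi,\pi)\ge c(\log n)^{-2(\alpha+1)}\min\{\mathsf r_n,1\},
\]
where the supremum is over the laws satisfying Assumptions~\ref{as:manifold}--\ref{as:spread}.
\end{theorem}

Assumption~\ref{as:spread} already forces $D\ge\ell^4$, so the condition on $D$ only adds a constant factor. The first two terms of $\mathsf r_n$ form the noiseless rate. The third reflects variations of the density below the noise scale, and the fourth is the cost of locating the manifold in $D$ noisy coordinates. The ambient dimension enters only through $D\sigma^2/n$.

\begin{proposition}[Both structural hypotheses are needed]\label{prop:necessary}
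Let $L$ and $D$ be as in Theorem~\ref{thm:lower}, and let $\sigma\le c$. Remove either Assumption~\ref{as:spread} or the independence in Assumption~\ref{as:noise}. Then there are two admissible models, both with $|\eps|\le\sigma$, in which $X$ has the same law and whose clean laws are at $\W_2$ distance at least $c\,\sigma^{2(\alpha+1)/(\alpha+2)}$.
\end{proposition}

This exponent is smaller than both $2$ and $\alpha+1$. The two lower bounds are proved in Appendix~\ref{app:lower}. Table~\ref{tab} compares the settings of the closest results.

\begin{table}[h]
\centering
\caption{Wasserstein guarantees for data on or near a low-dimensional set.}\label{tab}
\resizebox{\linewidth}{!}{
\begin{tabular}{llll}
\toprule
& Noise & Target & Effect of the noise\\
\midrule
\citet{kumar} & none & clean law & --\\
\citet{divol} & bounded, normal to $\cM$ & clean law & adds $\sup|\eps|$\\
\citet{capitao} & unknown, independent of $Y$ & clean law & logarithmic rate (fixed noise)\\
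\citet{hao} & Gaussian & noisy law & enters the constants (fixed noise)\\
This paper & unknown, dependent on $Y$ & clean law & adds $\sigma^{\alpha+1}+(D\sigma^2/n)^{\beta/(2\beta+d)}$\\
\bottomrule
\end{tabular}}
\end{table}

\section{Examples}

\begin{example}[Binary and count data]
Let $\theta\in[0,1]^D$ be a random vector of intensities, and suppose that $Y=\theta/\sqrt D$ satisfies Assumptions~\ref{as:manifold} and~\ref{as:density}. If each $\theta_i$ is an $L$-Lipschitz function of $Y$, then Assumption~\ref{as:spread} holds once $D\ge L^2\ell^4$. Given $\theta$, we observe independent variables with means $\theta_i$ and uniformly subexponential tails. They may be Bernoulli, Poisson, or produced by unknown multiplicative distortions. Then $\sigma$ is of order $D^{-1/2}$, and the rate is
\[
n^{-\frac{\alpha+1}{2\alpha+d}}+n^{-\frac\beta{2\beta+d}}+D^{-\frac{\alpha+1}2}
\]
up to logarithms. Here the noise in a sample can be as large as the signal, and the bound improves as $D$ grows.
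\end{example}

\begin{example}[Rotated spheres and tori]
Let $\cM$ be a fixed manifold in $\R^{d'}$, placed in $\R^D$ by a uniformly random rotation. With high probability, every row of the embedding matrix has norm of order at most $\sqrt{(d'+\log D)/D}$. Assumption~\ref{as:spread} then holds as soon as $D$ exceeds a power of $\log n$.
\end{example}

\section{Discussion}

A manifold whose variation is spread over many coordinates provides many independent measurements of each point. This redundancy is enough to convert any centered, coordinatewise independent, subexponential noise into the Gaussian noise that flow matching already uses. Up to logarithms, the intrinsic rate $\mathsf r=n^{-(\alpha+1)/(2\alpha+d)}+n^{-1/2}$ survives exactly when $\sigma^{\alpha+1}\lesssim\mathsf r$ and $(D\sigma^2/n)^{\beta/(2\beta+d)}\lesssim\mathsf r$.

\paragraph{Future work.}
The results are statistical and have three limitations. (i) Step 3 is explicit, but Steps 2 and 4 search over nonparametric classes. We do not claim an efficient algorithm or a guarantee for a particular network architecture. (ii) The tuning uses $d,\alpha,\beta,L$ and an upper bound on the noise level. (iii) We have not optimized the logarithms, either in the rate or in Assumption~\ref{as:spread}.

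\newpage
\appendix
\begin{center}{\bf\Large Supplementary Materials}\end{center}

We use the following standard consequences of Assumptions~\ref{as:manifold} and~\ref{as:density}; see \citet{divol}. For $y\in\cM$ and $r\le1$ we have $\pi(B(y,r))\asymp r^d$, so $\cM$ has $r$-nets of size $O(r^{-d})$. For $r\le c$, the set $\cM\cap B(y,r)$ lies in $\Psi_y(B(0,r))$. Moreover $\Psi_y(u)=y+T_yu+O(|u|^2)$, where $T_y$ has orthonormal columns.

By Bernstein's inequality, conditionally on $Y$, for every vector $a$, $t\ge1$ and $q\ge2$,
\begin{equation}\label{eq:tails}
\bP\big(|\langle a,\eps\rangle|>t\sigma|a|\big)\le2e^{-ct},\qquad \|\langle a,\eps\rangle\|_{L^q}\lesssim q\sigma|a| .
\end{equation}
We call a quantity \emph{negligible} if it decays faster than every power of $n$. Since $\delta\ge n^{-\beta/d}$, negligible quantities are at most $\delta^2$ for $n\ge n_0$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

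If $h>\ell^{-5}$, then $\mathsf r_n\ge\ell^{-C}$ and the theorem is trivial. The event $\Omega^c$ contributes $O(1/n)$ to the risk. We therefore assume $h\le\ell^{-5}$, which gives $s_0\le2/\ell$, and we fix an outcome in $\Omega$.

Let $\cN=E_0\cM$ and $\lambda^\star=(E_0)_\#\pi$. By (a), the linear map $E_0$ is bi-Lipschitz on $\cM$ and on $\hM$. Hence $\cN$ and $\hN$ satisfy Assumption~\ref{as:manifold}, and $\lambda^\star$ satisfies Assumption~\ref{as:density}, with a larger constant. For the reach, this follows from Federer's criterion and
\[
\dist\big(E_0(y'-y),E_0T_y\R^d\big)\lesssim|y'-y|^2\lesssim|E_0(y'-y)|^2.
\]
For the charts it follows from the inverse function theorem.

Let $\cS=\{s_0,2s_0,4s_0,\dots\}\cap(0,1]$, and let $P_n$ be the empirical law of the $Z_j$.

\begin{lemma}[Loss and entropy]\label{lem:entropy}
For $Q=\lambda*\gamma_\tau$ with $\lambda\in\cF$,
\[
\hL(v_Q)-\hL(v_{P_n})\asymp\sum_{s\in\cS}s^2\,\KL(P_n*\gamma_s\,\|\,Q*\gamma_s).
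\]
\end{lemma}

\begin{proof}
Write $K_s$ for this relative entropy and $I_s$ for the corresponding relative Fisher information. With $s=(1-t)/t$, Tweedie's formula gives
\[
(v_{P_n}-v_Q)(x,t)=\frac st\,\Big(\nabla\log\frac{P_n*\gamma_s}{Q*\gamma_s}\Big)(x/t).
\]
The field $v_{P_n}$ is the conditional expectation for the loss \eqref{eq:loss}. Since $|ds|=dt/t^2$, the excess loss equals
\[
\int_{s_0}^\infty\Big(\frac s{1+s}\Big)^2sI_s\,ds .
\]
The relative de Bruijn identity \citep{verdu} states that $K_{s'}=\int_{s'}^\infty sI_s\,ds$. The lemma follows from Fubini's theorem, because $\sum_{s'\in\cS,\,s'\le s}s'^2\asymp(s/(1+s))^2$ for $s\ge s_0$.
\end{proof}

\begin{lemma}[Removing the smoothing]\label{lem:unsmooth}
For $\lambda,\lambda'\in\cF$, let $H_s=H(\lambda*\gamma_\tau*\gamma_s,\ \lambda'*\gamma_\tau*\gamma_s)$. Then
\[
\W_2(\lambda,\lambda')\lesssim s_0^{\alpha+1}+\sum_{s\in\cS}sH_s .
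\]
\end{lemma}

\begin{proof}
\textbf{Step 1: test functions.}
By \citet{peyre}, on a connected Riemannian manifold,
\[
\W_2(\lambda,\lambda')\le2\sup\Big\{\int\varphi\,d(\lambda-\lambda'):\int|\nabla\varphi|^2d\lambda\le1\Big\}.
\]
The metric of $\hN$ is within a factor $2$ of a smooth one, so this applies with a larger constant. The manifold $\hN$ is connected and is covered by $O(1)$ overlapping charts, so its Poincar\'e constant is bounded. We may thus assume that $\varphi$ is $C^1$ with $\|\varphi\|_{H^1(\hN)}\lesssim1$.

Fix a small constant $r$, and use a smooth partition of unity subordinate to $O(1)$ balls of radius $r$ centered on $\hN$. Near the center of one ball, take orthogonal coordinates $(u,w)\in\R^d\times\R^{p-d}$ in which $\hN$ is a graph $w=g(u)$. It suffices to bound $F(0)$, where
\[
F(z)=\int\psi(y+z)\,d(\lambda-\lambda')(y),\qquad \psi(u,w)=\chi(u,w)\zeta(u),
\]
$\chi$ is a smooth cutoff supported in the ball, and $\|\zeta\|_{H^1(\R^d)}\lesssim1$.

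\textbf{Step 2: extrapolation.}
For $z=(z_1,z_2)$ with $|z|\le r$, only the graph contributes to $F(z)$. Let $q$ be the density of $\lambda-\lambda'$ with respect to $du$. Then $\|q\|_{C^\alpha}\lesssim1$, because $\alpha\le\beta-1$. Differentiating once and substituting $v=u+z_1$ gives
\[
\nabla F(z)=\int\big[\zeta(v)\nabla\chi+\chi\nabla\zeta(v)\big]\big(v,\,g(v-z_1)+z_2\big)\,q(v-z_1)\,dv .
\]
The rough factors $\zeta(v)$ and $\nabla\zeta(v)$ do not involve $z$. Hence $\|F\|_{C^{\alpha+1}(B(0,r))}\lesssim1$. Also $\|F\|_{L^1(\R^p)}\lesssim1$.

Put $b^2=\tau^2+s^2$ and
\[
J_s=\int F\gamma_b=\int\psi\,d\big((\lambda-\lambda')*\gamma_b\big).
\]
Outside $B(0,r)$ we have $\gamma_b\lesssim b^{\alpha+1}$. Taylor's theorem therefore gives $J_s=\Pi(b^2)+O(b^{\alpha+1})$, where $\Pi$ is a polynomial of degree at most $\lceil\alpha\rceil$ with $\Pi(0)=F(0)$. For $s=2^js_0$ with $0\le j\le\lceil\alpha\rceil$, the nodes $b^2/s_0^2$ are bounded and separated. Lagrange extrapolation to zero yields
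\begin{equation}\label{eq:extrap}
|F(0)|\lesssim s_0^{\alpha+1}+\max_{s\in\cS}|J_s| .
\end{equation}

\textbf{Step 3: telescoping.}
For every $b'>0$,
\begin{equation}\label{eq:grad}
\int|\nabla\psi|^2\,d\big((\lambda+\lambda')*\gamma_{b'}\big)\lesssim1 .
\end{equation}
Indeed, each shift $|z|\le r$ contributes $O(\|\zeta\|_{H^1}^2)$ in the chart. Outside $B(0,r)$ the density $\gamma_{b'}$ is bounded uniformly in $b'$, and $\int|\nabla\psi|^2dx\lesssim1$.

Let $Y\sim\lambda$ or $\lambda'$, and let $\xi,\xi'$ be independent standard Gaussians. Put $V_\theta=b\xi+\theta\sqrt3s\xi'$. Its variance per coordinate lies in $[s^2,5s^2]$, and $\bE[|\xi'|^2\mid V_\theta]\lesssim1+|V_\theta|^2/s^2$. The measure $\bE[|\xi'|^2;V_\theta\in\cdot\,]$ thus has density at most $C\gamma_{3s}$. By \eqref{eq:grad},
\[
\bE|\psi(Y+V_1)-\psi(Y+V_0)|^2\le3s^2\int_0^1\bE\,|\xi'|^2|\nabla\psi(Y+V_\theta)|^2d\theta\lesssim s^2 .
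\]
The Cauchy--Schwarz inequality gives $|\int G\,d(P-Q)|\le H(P,Q)\,(2\int G^2d(P+Q))^{1/2}$. With $G=\psi-\psi*\gamma_{\sqrt3s}$, we obtain $|J_s-J_{2s}|\lesssim sH_s$. At the largest $s\in\cS$ the smoothed densities are bounded, and $G=\psi$ gives $|J_s|\lesssim H_s\le2sH_s$. Summing these bounds and using \eqref{eq:extrap} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1: a comparison law in $\cF$.}
Both $\cM$ and $\hM$ satisfy (b), so $d_H(\cN,\hN)\le2h$. Comparing chords of length $\sqrt h$ shows that the tangent spaces at points within $2h$ of each other make an angle $O(\sqrt h)$. In a ball of small constant radius around any point of $\hN$, both manifolds are therefore graphs with bounded $C^\beta$ norm over the same plane. By Proposition~\ref{prop:manifold}, the two graph functions differ by $O(\delta)$.

Take a smooth partition of unity $(\chi_i)$ subordinate to $O(1)$ such balls. Move a point $y\sim\lambda^\star$ vertically onto $\hN$ in the $i$th chart with probability $\chi_i(y)$, and let $\lambda^\circ$ be the resulting law. Each vertical map is a $C^\beta$ diffeomorphism with uniform bounds, so $\lambda^\circ$ has a density with bounded $C^\alpha$ norm. Near each point some $\chi_i$ is at least $c$, so this density is bounded below. Thus $\lambda^\circ\in\cF$ if $C_0$ is large, and $\W_2(\lambda^\circ,\lambda^\star)\lesssim\delta$.

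Let $P$ be the law of $Z_j$. By Theorem~\ref{thm:gauss}, $E_0\widetilde X_j$ can be coupled with $V\sim\lambda^\circ*\gamma_\tau$ at $L^2$ distance $O(\ell^{3/2}\delta)$. The projection defining $Z_j$ moves it by at most $|E_0\widetilde X_j-V|+(\dist(V,\hN)-\ell\tau)_+$. The last term is negligible in $L^2$. Hence
\begin{equation}\label{eq:bias}
\W_2(P,\lambda^\circ*\gamma_\tau)\lesssim\ell^{3/2}\delta .
\end{equation}

\textbf{Step 2: its loss.}
Put $Q=\lambda^\circ*\gamma_\tau$. For $s\in\cS$,
\[
\bE\,\KL(P_n*\gamma_s\|Q*\gamma_s)=\bE\,\KL(P_n*\gamma_s\|P*\gamma_s)+\KL(P*\gamma_s\|Q*\gamma_s).
\]
By convexity and \eqref{eq:bias}, the last term is at most $\W_2^2(P,Q)/(2s^2)\lesssim\ell^3\delta^2/s^2$.

We bound the other term by the $\chi^2$ divergence, as in \citet{goldfeld}. Divide $\R^p$ into cubes of side $s$, and let $\square(z)$ be the cube containing $z$. Then
\[
P*\gamma_s(z+s\xi)\ge P(\square(z))\,\gamma_s(s\xi)\,e^{-C(1+|\xi|)}.
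\]
Only $O(s^{-d})$ cubes meet the $s_0$-neighborhood of $\hN$, which supports $P$. With $\xi$ standard Gaussian,
\[
\bE\,\KL(P_n*\gamma_s\|P*\gamma_s)\le\frac1n\,\bE\frac{\gamma_s(s\xi)}{P*\gamma_s(Z_1+s\xi)}\lesssim\frac1n\,\bE\frac1{P(\square(Z_1))}\lesssim\frac{s^{-d}}n .
\]
Let $\mathcal E(\lambda)=\hL(v_{\lambda*\gamma_\tau})-\hL(v_{P_n})$. Since $|\cS|\lesssim\ell$, Lemma~\ref{lem:entropy} gives
\[
\bE\,\mathcal E(\lambda^\circ)\lesssim\ell^4\delta^2+\ell\,(s_0^{2-d}+1)/n .
\]

\textbf{Step 3: conclusion.}
By definition, $\mathcal E(\widehat\lambda)\le\mathcal E(\lambda^\circ)+1/n$. Apply Lemma~\ref{lem:unsmooth} to $\widehat\lambda$ and $\lambda^\circ$. Bound each $H_s$ by the triangle inequality through $P_n*\gamma_s$ and by $H^2\le\KL$. Lemma~\ref{lem:entropy} and the Cauchy--Schwarz inequality give
\[
\W_2(\widehat\lambda,\lambda^\circ)\lesssim s_0^{\alpha+1}+\sqrt\ell\,\big(\mathcal E(\lambda^\circ)+1/n\big)^{1/2}.
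\]
For $y\in\cM$ and $y'\in\hM$, Proposition~\ref{prop:manifold} and (a) give $|y-y'|\lesssim\delta+|E_0(y-y')|$. Decoding thus adds only $O(\delta)$, and
\[
\bE\,\W_2(\widehat\pi,\pi)\lesssim s_0^{\alpha+1}+\ell^{5/2}\delta+\ell\,(s_0^{1-d/2}+1)/\sqrt n .
\]
By \eqref{eq:tuning} and $\beta\ge\alpha+1$, each term is at most $C\ell^C\mathsf r_n$. The risk is also at most $2L$.
\end{proof}

\section{Gaussianization}\label{app:gauss}

\subsection{Multi-affine approximation}

For a power series $F(u)=\sum_aF_au^a$ in $u\in\R^d$, with real or vector coefficients, put $\|F\|_R=\sum_a|F_a|R^{|a|}$. This norm is submultiplicative. The next lemma approximates an analytic function by a multi-affine function of $m$ different nonlinear coordinate systems.

\begin{lemma}\label{lem:lift}
Let $\|F\|_R<\infty$. Let $\varphi_1,\dots,\varphi_m:\R^d\to\R^d$ be polynomial maps with $\varphi_b(0)=0$, $D\varphi_b(0)=I$ and $\|\varphi_{b,i}(u)-u_i\|_R\le R/2$ for all $b,i$. There are multilinear maps $A_j$, with $A_1=DF(0)$ and
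\begin{equation}\label{eq:coef}
|A_j[z_1,\dots,z_j]|\le\|F\|_R\prod_{b\le j}\frac{2\|z_b\|_\infty}R,
\end{equation}
such that $A(z_1,\dots,z_m)=F(0)+\sum_{j=1}^mA_j[z_1,\dots,z_j]$ satisfies
\begin{equation}\label{eq:rem}
\big|F(u)-A(\varphi_1(u),\dots,\varphi_m(u))\big|\le\|F\|_R\Big(\frac{3\|u\|_\infty}R\Big)^{m+1}\qquad\text{for }\|u\|_\infty\le R.
\end{equation}
\end{lemma}

\begin{proof}
Assign each nonconstant monomial to the first variable that it contains. This writes any series as $G=G(0)+\sum_iu_iG_i$ with $\sum_i\|G_i\|_R\le\|G\|_R/R$.

In particular $\varphi_b(u)=(I+C_b(u))u$, where $C_b(0)=0$ and the norms of the entries in each row of $C_b$ sum to at most $1/2$. A Neumann series gives $u=B_b(u)\varphi_b(u)$, where $B_b(0)=I$ and the row sums of $B_b$ are at most $2$. Substituting this for $u$, every series can be written as
\[
G=G(0)+\sum_i\varphi_{b,i}\,\widetilde G_i,\qquad \sum_i\|\widetilde G_i\|_R\le2\|G\|_R/R .
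\]
Apply this to $F$ with $b=1$, to each resulting quotient with $b=2$, and so on. After $j$ rounds the quotients $G_{i_1\cdots i_j}$ have total norm at most $(2/R)^j\|F\|_R$. Take their values at $0$ as the coefficients of $A_j$. This gives \eqref{eq:coef} and $A_1=DF(0)$.

The error in \eqref{eq:rem} equals
\[
\sum_{i_1,\dots,i_m}\varphi_{1,i_1}(u)\cdots\varphi_{m,i_m}(u)\,\big(G_{i_1\cdots i_m}(u)-G_{i_1\cdots i_m}(0)\big).
\]
It remains to use $\|\varphi_b(u)\|_\infty\le\frac32\|u\|_\infty$ and $|G(u)-G(0)|\le\|G\|_R\|u\|_\infty/R$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}

\begin{proof}
\textbf{Step 1: the construction is well defined.}
Unit tangent vectors are limits of normalized chords. By Assumption~\ref{as:spread} for $\hM$, the rows $T_i$ of $T$ satisfy $|T_i|\le\ell^{-2}$. By (a), the matrix $\Gamma=\sum_{i\in\text{block }1}T_iT_i^\top$ satisfies $\Gamma\succeq c_0^2I$.

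Assign the coordinates of block $1$ to the $m$ groups at random, and let $\Gamma_b$ be the part of this sum over group $b$. Then
\[
\bE\sum_b\|\Gamma_b-\Gamma/m\|_F^2\le\sum_i|T_i|^4\le d\,\ell^{-4}.
\]
So some assignment has $\Gamma_b\succeq c_0^2I/(2m)$ for all $b$. Let $W_b$ be $\Gamma_b^{-1}T^\top$ with the columns outside group $b$ set to zero. Then $W_bT=I$ and $W_bW_b^\top=\Gamma_b^{-1}$, which is \eqref{eq:W}.

The nonlinear part of $\varphi_b=z_b\circ\Psi$ has norm $O(\sqrt\ell R^2)\le R/2$, because $R\le1/\ell$. So Lemma~\ref{lem:lift} applies. For $\xi\in\Xi$, submultiplicativity gives
\[
\|\Lambda_\xi\|_R\le\exp\big(C\ell R/\tau+CR^2/\tau^2\big)\lesssim1 .
\]
By \eqref{eq:coef}, for $\xi\in\Xi$ and arguments with $|z_b|,|z_b'|\le R/\ell$ for all $b$,
\begin{equation}\label{eq:Alip}
|A_\xi(z)-1|\lesssim1/\ell,\qquad |A_\xi(z)-A_\xi(z')|\lesssim\max_b|z_b-z_b'|/R .
\end{equation}
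In particular $|\omega|\le1/2$. Given $X$, the final vector $\xi$ has density $1+\omega-\int\omega\gamma_1\le2$ with respect to the standard Gaussian law.

\textbf{Step 2: localization.}
Condition on $Y=y$ and on block $0$ of $X$. This fixes $\hy$, $\Psi$, the $W_b$ and $A_\xi$. By \eqref{eq:tails}, the event $\mathcal A=\{|E_0\eps|\le\ell^2\sigma\}$ fails with negligible probability.

Suppose that $\mathcal A$ holds. Choose $y^*\in\hM$ with $|y-y^*|\lesssim\delta$. The definition of $\hy$ and (a) give $|\hy-y^*|\lesssim\rho$. Let $u^*$ be the chart coordinate of $y^*$ at $\hy$. Since $\rho\le2h$,
\begin{equation}\label{eq:ustar}
|y-\hy|+|u^*|\lesssim\rho,\qquad |y-\Psi(u^*)|\lesssim\delta+\rho^\beta\lesssim\delta .
\end{equation}
Thus $|z_b(y)|$ and $|z_b(\Psi(u^*))|$ are $O(\sqrt\ell\rho)$, whereas $R/\ell\ge\ell\rho$. By \eqref{eq:tails} and \eqref{eq:W}, the last indicator in \eqref{eq:omega} vanishes with negligible probability.

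\textbf{Step 3: the noise law drops out.}
The vectors $z_1(X),\dots,z_m(X)$ are conditionally independent, with means $z_b(y)$. Since $A_\xi$ is multi-affine,
\begin{equation}\label{eq:unbiased}
\bE\,A_\xi(z_1(X),\dots,z_m(X))=A_\xi(z_1(y),\dots,z_m(y)).
\end{equation}
For $\xi\in\Xi$, independence and \eqref{eq:coef} also bound the $L^2$ norm of $A_\xi(z(X))$ by a constant. The last indicator in \eqref{eq:omega} therefore changes the expectation by a negligible amount.

Let $\bar\omega(\xi)$ be the conditional expectation of $\omega(\xi)$. By \eqref{eq:Alip} and \eqref{eq:ustar}, replacing $y$ by $\Psi(u^*)$ on the right of \eqref{eq:unbiased} costs $O(\sqrt\ell\,\delta/R)$. By \eqref{eq:rem}, the result differs from $\Lambda_\xi(u^*)$ by $O((C/\ell)^m)$, which is negligible. Hence
\begin{equation}\label{eq:pointwise}
\sup_{\xi\in\Xi}\big|1+\bar\omega(\xi)-\Lambda_\xi(u^*)\big|\lesssim\ell^{3/2}\delta/\tau .
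\end{equation}

\textbf{Step 4: relative entropy.}
Let $v=(y-\hy)/\tau$ and $\Lambda^y(\xi)=\exp(\langle\xi,v\rangle-|v|^2/2)$. This is the density of $\xi$ that corresponds to $\mathtt N(y,\tau^2I)$. On $\mathcal A$, both $v$ and $(\Psi(u^*)-\hy)/\tau$ lie in the unit ball. There the map $v\mapsto\exp(\langle\cdot,v\rangle-|v|^2/2)$ is Lipschitz into $L^4(\gamma_1)$, with an absolute constant. The set $\Xi^c$ has negligible Gaussian measure. So \eqref{eq:ustar} and \eqref{eq:pointwise} give
\[
\|1+\bar\omega-\Lambda^y\|_{L^4(\gamma_1)}\lesssim\ell^{3/2}\delta/\tau.
\]
Because $\int\Lambda^y\gamma_1=1$, the same bound holds for $|\int\bar\omega\gamma_1|$. The conditional density $q=1+\bar\omega-\int\bar\omega\gamma_1$ of $\xi$ then satisfies
\[
\KL(q\gamma_1\|\Lambda^y\gamma_1)\le\int\frac{(q-\Lambda^y)^2}{\Lambda^y}\gamma_1\le\|q-\Lambda^y\|^2_{L^4(\gamma_1)}\,\|1/\Lambda^y\|_{L^2(\gamma_1)}\lesssim\frac{\ell^3\delta^2}{\tau^2}.
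\]
On $\mathcal A^c$ we still have $q\le2$, so this relative entropy is at most $\log2+2|v|+|v|^2/2\lesssim\tau^{-2}$. Averaging over block $0$ and using convexity proves the first claim. The second follows from the inequality $\W_2^2\le2\tau^2\KL$ for a Gaussian reference law \citep{talagrand}.
\end{proof}

\section{Manifold estimation}\label{app:manifold}

In this section ``with high probability'' means outside an event of probability $O(1/n)$. By Chernoff's bound and a net, the clean points of each of $\cD_1$ and $\cD_2$ satisfy, with high probability,
\begin{equation}\label{eq:counts}
\#\{j:|Y_j-y|\le r\}\asymp nr^d\qquad\text{for all }y\in\cM,\ \ h/\sqrt\ell\le r\le1 .
\end{equation}

\begin{lemma}[Encoders]\label{lem:encoder}
For suitable constants $p$ and $c_0$, the manifold $\cM$ satisfies (a) with high probability.
\end{lemma}

\begin{proof}
Call $(y'-y)/|y'-y|$ a unit chord. For $r\le c$, every unit chord is within $O(r)$ of one whose endpoints are at least $r$ apart: if $y'=\Psi_y(u)$ with $|u|<r$, replace it by $\Psi_y(ru/|u|)$. The set of unit chords thus has an $O(r)$-net of size $O(r^{-4d})$.

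Let $P_b$ be the coordinate projection onto block $b$. A unit chord $e$ satisfies $\sum_ie_i^4\le\ell^{-4}$. By Hoeffding's inequality, $|P_be|^2\ge1/(2k+4)$ outside an event of negligible probability. Using the net with a small constant $r$, we get $|P_be|\ge2c_0$ for all unit chords and all $b$.

We use the following form of \citet[Lemma~1]{oliveira}. If $V_j$ are i.i.d.\ vectors with $|V_j|\le B$ and $\|\bE V_jV_j^\top\|\le1$, then $\|n^{-1}\sum_jV_jV_j^\top\|\le4$ outside an event of probability $(2n)^2e^{-cn/B^2}$.

By \eqref{eq:tails} and Minkowski's inequality, $\|\,|\eps|\,\|_{L^q}\lesssim q\sigma\sqrt D$. So all noise vectors in $\cD_1$ have length at most $C\ell\sigma\sqrt D$ with high probability. Apply Oliveira's bound to the noise vectors, truncated at this length and multiplied by $\ell$. The condition $h\le\ell^{-5}$ gives $\sigma\le\ell^{-7}$ and $D\sigma^2/n\le\ell^{-35}$. Hence the $n\times D$ noise matrix has norm at most $2\sqrt n/\ell$ with high probability.

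The $(p+1)$st singular value of the clean data matrix is at most $L\sqrt{n/p}$. Let $a$ be a unit vector supported on block $b$ with $E_ba=0$. By Weyl's inequality,
\[
\Big(\frac1n\sum_j\langle a,Y_j\rangle^2\Big)^{1/2}\le\frac L{\sqrt p}+\frac4\ell\le\frac{2L}{\sqrt p}.
\]
The function $\langle a,\cdot\rangle$ is $1$-Lipschitz, so \eqref{eq:counts} gives $\sup_{y\in\cM}|\langle a,y\rangle|\le\eta:=Cp^{-1/(d+2)}$, with $C$ independent of $p$. That is, $|(P_b-E_b^\top E_b)y|\le\eta$ on $\cM$. The first paragraph, with $r=\sqrt\eta$, gives $|(P_b-E_b^\top E_b)e|\le C\sqrt\eta$ for all unit chords. Choose $p$ so that this is at most $c_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:manifold}]
Condition on encoders for which Lemma~\ref{lem:encoder} holds. They are independent of $\cD_2=\{X_j\}$. By \eqref{eq:tails}, with high probability,
\begin{equation}\label{eq:encnoise}
\max_j|E(X_j-Y_j)|\lesssim\ell\sigma\le h/\ell .
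\end{equation}

\textbf{Step 1: the noise averages out.}
Let $S^\circ_{i,o,\phi}(\psi)$ be defined like $S_{i,o,\phi}(\psi)$, with the same weights but with $\psi(Y_j)$ in place of $\psi(X_j)$. We claim that, with high probability,
\begin{equation}\label{eq:SS}
|S_{i,o,\phi}(\psi)-S^\circ_{i,o,\phi}(\psi)|\le\delta\qquad\text{for all }i,o,\phi\text{ and }\psi\in\mathcal T_i .
\end{equation}
Condition on all the $Y_j$ and on block $i$ of all the $X_j$. This fixes the weights, which are bounded by $1$. By (a), \eqref{eq:counts} and the block-$i$ part of \eqref{eq:encnoise}, only $N\lesssim nh^d$ of them are nonzero.

For the linear part of $\psi$, consider the weighted sum of the noise vectors outside block $i$. Each of its coordinates has $L^q$ norm $O(q\sigma\sqrt N)$. Its length therefore has $L^q$ norm $O(q\sigma\sqrt{DN})$, and this controls all choices of $a$ at once.

The multi-affine part is a combination of $O(1)$ monomials. For each one, the difference between its values at $X_j$ and at $Y_j$ is conditionally centered, because blocks $1,\dots,k$ and $i$ are independent given $Y_j$. This difference has $L^q$ norm $O(q^k\sigma)$. By the Marcinkiewicz--Zygmund inequality, the weighted sum has $L^q$ norm $O(q^{k+1}\sigma\sqrt N)$.

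Take $q=\ell$, and apply Markov's inequality and a union bound over the polynomially many triples $(i,o,\phi)$. The left side of \eqref{eq:SS} is then at most
\[
C\ell^{k+1}\sigma\sqrt{D/(nh^d)}\le C\ell^{k+1-2\beta-d}\,\delta\le\delta .
\]

Let $\Omega$ be the intersection of the events above. On $\Omega$, the manifold $\cM$ satisfies (b) by \eqref{eq:counts} and \eqref{eq:encnoise}. It satisfies (c) by \eqref{eq:SS}, since each of the $O(nh^d)$ points with nonzero weight has $|E_iY_j-o|\le2h$. So $\cM$ is consistent.

\textbf{Step 2: a multi-affine equation for $\hM$.}
Fix $y_0\in\cM$. By (b), there is $y_0'\in\hM$ with $|E(y_0-y_0')|\le2h$. Let $\Psi$ be the Taylor polynomial of degree $k$ of the chart of $\hM$ at $y_0'$, and let $T=D\Psi(0)$. For $b=1,\dots,k$ put
\[
z_b(x)=(E_bT)^+E_b(x-y_0').
\]
By (a), these maps have bounded coefficients. Apply Lemma~\ref{lem:lift} with $F=\Psi$, $\varphi_b=z_b\circ\Psi$, $m=k$ and a small constant $R$, and define
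\[
G(x)=x-A(z_1(x),\dots,z_k(x)).
\]
The chart differs from $\Psi$ by $O(|u|^\beta)$, and $k+1\ge\beta$. So \eqref{eq:rem} gives
\begin{equation}\label{eq:Gsmall}
|G|\lesssim\delta\quad\text{on }\hM\cap B(y_0',Ch).
\end{equation}

\textbf{Step 3: $y_0$ nearly satisfies this equation.}
Fix $i\in\{0,k+1\}$ and a unit vector $a$ that vanishes on block $i$. Then $\psi=\langle a,G\rangle$ is a bounded multiple of an element of $\mathcal T_i$. Choose $o$ with $|E_iy_0-o|\le h/4$. By (a), every $y\in\hM$ with $|E_iy-o|\le2h$ lies within $O(h)$ of $y_0'$. Now (c), \eqref{eq:Gsmall} and \eqref{eq:SS} give
\begin{equation}\label{eq:S0}
|S^\circ_{i,o,\phi}(\psi)|\lesssim\delta\qquad\text{for every monomial }\phi\text{ of degree at most }k.
\end{equation}

Let $w(x)=(E_iT_{y_0})^+E_i(x-y_0)/h$. The map $hw$ is a $C^\beta$ coordinate system on $\cM$ near $y_0$, with uniform bounds, and $\psi$ has bounded $C^\beta$ norm in it. Hence there is a polynomial $\Pi$ on $\R^d$, of degree at most $k$, such that
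\[
\psi(y)=\Pi(w(y))+O(\delta)\quad\text{on }\cM\cap B(y_0,Ch).
\]
Let $\kappa$ be the largest absolute coefficient of $\Pi$. As a polynomial in $(E_ix-o)/h$, the function $\Pi(w(x))$ has coefficients $O(\kappa)$. Summing over the indices $j$ with $|E_iX_j-o|\le h$, we deduce from \eqref{eq:S0} that
\begin{equation}\label{eq:test}
\frac1{nh^d}\sum_j\Pi(w(X_j))\,\psi(Y_j)\lesssim\kappa\delta .
\end{equation}
By \eqref{eq:encnoise}, each summand equals $\Pi(w(Y_j))^2+O(\kappa^2/\ell+\kappa\delta)$, and the sum includes every $j$ with $Y_j\in B(y_0,h/2)$.

By equivalence of norms on polynomials, $|\Pi\circ w|\ge c\kappa$ on some ball of $\cM$ of radius $ch$ inside $B(y_0,h/2)$. By \eqref{eq:counts}, this ball contains at least $cnh^d$ of the $Y_j$. The left side of \eqref{eq:test} is thus at least $c\kappa^2-C\kappa^2/\ell-C\kappa\delta$. It follows that $\kappa\lesssim\delta$ and $|\psi(y_0)|\lesssim\delta$.

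Every vector is the orthogonal sum of one that vanishes on block $0$ and one that vanishes on block $k+1$. Hence $|G(y_0)|\lesssim\delta$.

\textbf{Step 4: conclusion.}
We have $|z_b(y_0)|\lesssim h$ for all $b$. By the inverse function theorem, there is $y'\in\hM\cap B(y_0',Ch)$ with $z_1(y')=z_1(y_0)$. Then
\[
y_0-y'=G(y_0)-G(y')+A(z(y_0))-A(z(y')).
\]
The constant and linear terms of $A$ cancel. Each remaining term contains the common factor $z_1=O(h)$. Therefore $|y_0-y'|\le C\delta+Ch|y_0-y'|$, which gives $|y_0-y'|\lesssim\delta$.
\end{proof}

\section{Lower bounds}\label{app:lower}

Let $N=\lfloor D/(2d+2)\rfloor$. Define an isometry $\iota:\R^{d+1}\to\R^D$ by repeating each coordinate $N$ times, dividing by $\sqrt N$, and padding with zeros. Then $\|\iota x\|_\infty\lesssim D^{-1/2}|x|$, so every manifold in its range satisfies Assumption~\ref{as:spread}. At least $D'=\lfloor D/2\rfloor$ coordinates remain unused.

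We use Fano's inequality together with the Varshamov--Gilbert bound \citep[Chapter~2]{tsybakov}, in the following form. Consider models indexed by $\{\pm1\}^B$, with $B$ large. Suppose that the pairwise relative entropies of the samples are at most $cB$, and that targets whose indices differ in at least $B/8$ places are at distance at least $\eta$. Then the minimax risk is at least $c\eta$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We treat the terms of $\mathsf r_n$ separately.

\textbf{The noiseless terms.}
Adding known noise cannot reduce the minimax risk, so we may assume that $Y$ is observed. On $\iota\mathbb S^d$, choose $B\asymp b^{-d}$ disjoint caps of radius $b$. In each cap, add to the uniform density a smooth mean-zero bump of height $\pm cb^\alpha$. The relative entropies of the samples are $O(nb^{2\alpha})$. Testing against a signed sum of the same bumps, rescaled to height $b$, gives $\W_1\gtrsim b^{\alpha+1}$ when $B/8$ signs differ. The choice $b=cn^{-1/(2\alpha+d)}$ gives the first term. The two densities proportional to $1\pm cn^{-1/2}x_1$ give the second.

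\textbf{The term $\sigma^{\alpha+1}$.}
Let $\vartheta$ be the polar angle of $(x_1,x_2)$. Let $\chi\not\equiv0$ be a smooth function of $x_1^2+x_2^2$ on $\mathbb S^d$ that vanishes near $\{x_1=x_2=0\}$. With $K=\lceil\ell^2/\sigma\rceil$, let $\pi_\pm$ have densities proportional to
\[
1\pm cK^{-\alpha}\chi\cos(K\vartheta).
\]
Their images under $\iota$ are admissible. The test function $K^{-1}\chi\cos(K\vartheta)$ shows that $\W_1(\pi_+,\pi_-)\gtrsim K^{-\alpha-1}$.

The projection of $X$ onto the range of $\iota$ is sufficient, so we work in $\R^{d+1}$. A polynomial of degree less than $K$ has angular frequencies less than $K$. It is therefore annihilated by $\pi_+-\pi_-$.

A smooth Fourier cutoff splits $\gamma_{\sigma/2}=G_1+G_2$, where $\|G_1\|_{L^1}\lesssim1$, the spectrum of $G_1$ lies in $B(0,\ell/\sigma)$, and $\|G_2\|_{L^1}\lesssim e^{-c\ell^2}$. Expand $y\mapsto G_1(\cdot-y)$ to order $K-1$ in $L^1$. Bernstein's inequality for band-limited functions gives
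\[
\|(\pi_+-\pi_-)*\gamma_{\sigma/2}\|_{L^1}\lesssim\frac{(\ell/\sigma)^K}{K!}+e^{-c\ell^2}\le(e/\ell)^K+e^{-c\ell^2}.
\]
This is negligible. Le Cam's two-point bound shows that the risk is at least $c(\sigma/\ell^2)^{\alpha+1}$.

\textbf{The ambient term.}
Choose smooth bumps $\chi_j$ of height one on $\asymp b^{-d}$ disjoint caps of radius $b$. For signs $\omega_{ij}$, define $g_\omega:\mathbb S^d\to\R^{D'}$ by
\[
g_{\omega,i}=\frac{cb^\beta}{\sqrt{D'}}\sum_j\omega_{ij}\chi_j .
\]
Let $\pi_\omega$ be the law of $(\iota U,g_\omega(U))$, where $U$ is uniform on $\mathbb S^d$ and $g_\omega$ occupies the unused coordinates. The map $g_\omega$ has small $C^\beta$ norm, and each of its coordinates is $O(D^{-1/2})$-Lipschitz. Since $\alpha\le\beta-1$, the law $\pi_\omega$ is admissible.

There are $B\asymp Db^{-d}$ signs. By convexity, the relative entropies of the samples are $O(nb^{2\beta}/\sigma^2)$. The supports are Lipschitz graphs, so $\W_2(\pi_\omega,\pi_{\omega'})\gtrsim\|g_\omega-g_{\omega'}\|_{L^2}$. This is at least $cb^\beta$ when $B/8$ signs differ. The choice $b^{2\beta+d}=c\min\{1,D\sigma^2/n\}$ completes the proof.
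\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:necessary}]
Let $\cM\subset\R^{d+1}$ be a smooth closed convex hypersurface with a flat face parallel to the first $d$ coordinate axes. Let $\pi_0$ be uniform on $\cM$. Take a nonzero smooth cutoff $0\le\chi\le1$ supported in the interior of the face. Put $b=C\sigma^{2/(\alpha+2)}$, $s=\sigma/2$, and
\[
q(y)=\tfrac12\chi(y)\big(1+\cos(y_1/b)\big).
\]
In the first model, $Y\sim\pi_0$. The noise equals $\pm se_1$ with probability $q(Y)/2$ each, and it is zero otherwise. Then $X$ stays on $\cM$, and its law $\pi_1$ satisfies
\[
\frac{d\pi_1}{d\pi_0}=1+\tfrac12\Delta_sq,\qquad \Delta_sq(y)=q(y+se_1)+q(y-se_1)-2q(y).
\]
Since $\|\Delta_sq\|_{C^\alpha}\lesssim\sigma^2b^{-2-\alpha}$, the law $\pi_1$ satisfies Assumption~\ref{as:density} when $C$ is large. In the second model, $Y\sim\pi_1$ and there is no noise. The two observed laws coincide.

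The function $\psi=b\chi\cos(y_1/b)$ has a bounded Lipschitz constant, and
\[
\Delta_s\psi=-2\big(1-\cos(s/b)\big)\psi+O(s^2).
\]
Also $\int q\psi\,d\pi_0\asymp b$ for small $b$. Therefore
\[
\W_2(\pi_0,\pi_1)\gtrsim\Big|\int\psi\,d(\pi_1-\pi_0)\Big|=\tfrac12\Big|\int q\,\Delta_s\psi\,d\pi_0\Big|\gtrsim\frac{\sigma^2}b\asymp\sigma^{\frac{2(\alpha+1)}{\alpha+2}}.
\]
If we embed $\R^{d+1}$ in $\R^D$ by padding with zeros, all assumptions hold except Assumption~\ref{as:spread}. If we embed it by $\iota$, all assumptions hold except the independence of the noise coordinates.
\end{proof}

\end{document}
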